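# SVMs and the Lovász ϑ Function on Random Graphs: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jethava, Martinsson, Bhattacharyya and Dubhashi (2013) showed that a one-class support vector machine (SVM) approximates the Lovász ϑ function of $G(n,p)$ within a constant factor whenever $p(1-p)=\Omega(n^{-1}\log^4 n)$. They also showed that this remains true when a large independent set is planted. We derive both theorems from one observation: the kernel dominates a multiple of the all-ones matrix, so the SVM objective is bounded by a quadratic in one variable. The only probabilistic ingredient is a bound on the norm of the centred adjacency matrix, which we prove from first principles. The argument is self-contained, gives explicit constants and covers a wider range of $p$.

**Keywords:** Lovász ϑ function, one-class SVM, random graphs, planted cliques, spectral norm

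## 1. Introduction

The ϑ function of Lovász (1979) is a polynomial time computable upper bound on the independence number of a graph. It is the value of a semidefinite program, and so is expensive to evaluate on large graphs. Luz (1995) and Luz and Schrijver (2005) studied a cheaper bound. For a graph $G$ with adjacency matrix $\mathbf A$, and for $\rho>0$, put

$$\mathbf K=\mathbf I+\frac{\mathbf A}{\rho},\qquad \omega(\mathbf K)=\sup_{\alpha\ge 0}\Big(2\sum_i\alpha_i-\alpha^\top\mathbf K\alpha\Big). \tag{1}$$

When $\mathbf K$ is positive semidefinite, this is a one-class SVM and $\vartheta(G)\le\omega(\mathbf K)$.

Jethava et al. (2012, 2013) call a family of graphs **SVM**−ϑ if the reverse inequality holds up to a constant factor. The main result of Jethava et al. (2013), their Theorem 19, says that $G(n,p)$ has this property with probability $1-O(1/n)$. Here $p(1-p)=\Omega(n^{-1}\log^4n)$ and $\rho=2(1+\delta)\sqrt{np(1-p)}$, for any constant $\delta>0$. Their Theorem 23 is the counterpart for the planted clique problem.

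### 1.1 The Known Proof

The only earlier proof we know is that of Jethava et al., which locates an approximate optimizer of (1). It solves the Karush-Kuhn-Tucker (KKT) conditions for the expected kernel. Concentration of the degrees shows that this solution nearly satisfies the conditions for the random kernel, and strong concavity controls the resulting error.

Two substantial results are imported: the eigenvalue bound of Füredi and Komlós (1981), and the order of $\vartheta(G(n,p))$ (Juhász, 1982; Coja-Oghlan, 2005). The planted case repeats the analysis with two classes of vertices. It also uses an exact evaluation of ϑ, which extends work of Feige and Krauthgamer (2000) by means of a theorem of Vu (2007).

### 1.2 Contributions

We show that nothing needs to be known about the optimizer. The matrix $\rho\mathbf K$ dominates $p$ times the all-ones matrix, and completing a square gives $\omega(\mathbf K)\le\rho/p$. The same domination for the complement graph bounds ϑ from below. This removes the KKT analysis, the degree estimates, strong concavity and the imported results on ϑ. We also replace the imported eigenvalue bound by a short direct argument, so neither theorem depends on a cited result.

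The conclusions are slightly stronger than the original ones. Theorem 5 has the factor $4(1+\delta)^2$ in place of an unspecified constant. Theorem 7 has the original factor, with no additive error and no restriction on the planted size.

Several of the ideas have earlier sources. Our matrix inequality is the classical certificate that bounds ϑ on random graphs (Juhász, 1982), and the link between such certificates and quadratic programs underlies Luz and Schrijver (2005). What we observe is that the certificate bounds the SVM for exactly the kernels in question. The lower bound on ϑ is a form of Lovász's inequality $\vartheta(G)\vartheta(\bar G)\ge n$.

The norm estimate itself is known (Füredi and Komlós, 1981; Vu, 2007; Latała et al., 2018; Benaych-Georges et al., 2020). We prove it by letting the random matrix act on polynomials of low degree. Bandeira et al. (2026) develop this method for Gaussian matrices, and point to related arguments of Basu et al. (2026) and of Heidary. We use a Bernoulli version in which, as in Füredi and Komlós (1981), steps to a new vertex are treated separately. No enumeration of walks is needed.

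#### 1.2.1 Structure of the Paper

Section 2 contains the deterministic argument. Section 3 proves the norm estimate and then treats $G(n,p)$ and the planted model in turn.

#### 1.2.2 Notation

Graphs are simple and have vertex set $[n]=\{1,\dots,n\}$. The complement of $G$ is $\bar G$, and $ij$ denotes an unordered pair of distinct vertices. We write $\mathbf e$ for the all-ones vector, $\mathbf J=\mathbf e\mathbf e^\top$, and $\mathbf b_1,\dots,\mathbf b_n$ for the standard basis of $\mathbb R^n$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbf X\succeq\mathbf Y$ means that $\mathbf X-\mathbf Y$ is positive semidefinite.

Throughout, $q=1-p$ and $\sigma=\sqrt{pq}$. We assume that $p=p(n)$ satisfies

$$\frac{npq}{\log^2 n}\to\infty, \tag{2}$$

which holds in particular when $pq=\Omega(n^{-1}\log^4 n)$.

## 2. One Matrix Inequality for the SVM and the ϑ Function

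We work directly from the definition of ϑ.

**Definition 1 (Lovász, 1979)** *An orthogonal labelling of $G$ consists of unit vectors $\mathbf u_1,\dots,\mathbf u_n$ with $\mathbf u_i^\top\mathbf u_j=0$ for all distinct non-adjacent $i,j$. The number $\vartheta(G)$ is the minimum of $\max_i(\mathbf c^\top\mathbf u_i)^{-2}$ over all such labellings and all unit vectors $\mathbf c$.*

By changing the signs of some $\mathbf u_i$, we can make an optimal labelling satisfy

$$\mathbf c^\top\mathbf u_i\ge\vartheta(G)^{-1/2}\qquad\text{for all } i. \tag{3}$$

**Lemma 2** *Let $H$ be a graph with adjacency matrix $\mathbf B$, and suppose that $\rho\mathbf I+\mathbf B\succeq a\mathbf J$ for some $\rho,a>0$. Then $\mathbf K=\mathbf I+\mathbf B/\rho$ is positive semidefinite, and*

$$\omega(\mathbf K)\le\frac{\rho}{a},\qquad \vartheta(\bar H)\ge\frac{na}{\rho}.$$

**Proof** Put $s=\rho/a$, so that $\mathbf K\succeq\mathbf J/s\succeq0$. For any $\alpha$, with $x=\mathbf e^\top\alpha$,

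$$2x-\alpha^\top\mathbf K\alpha\le 2x-\frac{x^2}{s}\le s. \tag{4}$$

This is the first bound. For the second, take an optimal labelling of $\bar H$ with signs chosen as in (3). For $i\ne j$, either $K_{ij}=0$ or $\mathbf u_i^\top\mathbf u_j=0$. Applying $\mathbf K\succeq\mathbf J/s$ to each coordinate of the labelling gives

$$n=\sum_{i,j}K_{ij}\,\mathbf u_i^\top\mathbf u_j\ \ge\ \frac1s\Big\|\sum_i\mathbf u_i\Big\|^2\ \ge\ \frac1s\Big(\sum_i\mathbf c^\top\mathbf u_i\Big)^2\ \ge\ \frac{n^2}{s\,\vartheta(\bar H)}.\qquad\blacksquare$$

**Remark 3** Although we do not need it, the same square recovers Theorem 3 of Jethava et al. (2013): $\vartheta(G)$ is the minimum of $\omega(\mathbf K)$ over Gram matrices $\mathbf K$ of orthogonal labellings. Indeed, (3) gives $\alpha^\top\mathbf K\alpha\ge(\mathbf e^\top\alpha)^2/\vartheta(G)$ for $\alpha\ge0$, so an optimal labelling has $\omega(\mathbf K)\le\vartheta(G)$ as in (4).

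The converse is the standard nearest point argument. Given a labelling with $\omega(\mathbf K)<\infty$, let $\mathbf z$ be the point of its convex hull closest to the origin. Then $\omega(\mathbf K)\ge\sup_{r\ge0}(2r-r^2\|\mathbf z\|^2)$, so $\mathbf z\neq0$ and $\omega(\mathbf K)\ge\|\mathbf z\|^{-2}$. Since $\mathbf z^\top\mathbf u_i\ge\|\mathbf z\|^2$ for all $i$, the choice $\mathbf c=\mathbf z/\|\mathbf z\|$ gives $\vartheta(G)\le\|\mathbf z\|^{-2}$.

## 3. Random Graphs Are SVM−ϑ Graphs

It remains to check the hypothesis of Lemma 2. One estimate serves for both random graph models.

### 3.1 Preliminaries

**Lemma 4** *Fix $\delta>0$ and assume (2). Let $P$ be any set of pairs in $[n]$. Let $\mathbf W$ be a symmetric matrix whose entries $W_{ij}$, $ij\in P$, are independent and equal $q$ with probability $p$ and $-p$ with probability $q$. Let all other entries be zero. Then for all large $n$, uniformly in $P$,*

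$$\|\mathbf W\|+1\le 2(1+\delta)\sigma\sqrt n$$

*with probability at least $1-1/n$.*

**Proof** We show that for every integer $m\ge1$,

$$\mathbb E\|\mathbf W\|^{2m}\le n\,(2\sigma\sqrt n+2m)^{2m}. \tag{5}$$

This suffices. Take $m=\lceil\log n/\log(1+\delta/2)\rceil$. By Markov's inequality, $\|\mathbf W\|\le(1+\delta/2)(2\sigma\sqrt n+2m)$ except with probability at most $n(1+\delta/2)^{-2m}\le1/n$. By (2) we have $m=o(\sigma\sqrt n)$, and the lemma follows.

*Passing to a deterministic matrix.* For $F\subseteq P$ let $\chi_F=\prod_{ij\in F}(W_{ij}/\sigma)$. The factors are independent, with mean zero and variance one. Hence the random vectors $[i,F]:=\chi_F\mathbf b_i$ are orthonormal for the inner product $\mathbb E\,\mathbf y^\top\mathbf z$. For $ij\in P$ we have $W_{ij}^2=\sigma^2+(q-p)W_{ij}$, and so

$$\mathbf W\,[i,F]=\sigma\sum_{j:\,ij\in P}[j,\,F\triangle\{ij\}]\;+\;(q-p)\sum_{j:\,ij\in F}[j,F], \tag{6}$$

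where $\triangle$ is symmetric difference.

Let $\mathbf T$ be the matrix of this map on the vectors $[i,F]$ with $|F|\le m$, discarding terms with more than $m$ pairs. It is symmetric, since its entries are the numbers $\mathbb E\,[j,F']^\top\mathbf W[i,F]$. Each multiplication by $\mathbf W$ adds at most one pair, so nothing is discarded in $m$ steps from $\mathbf b_i=[i,\emptyset]$. Therefore

$$\mathbb E\|\mathbf W\|^{2m}\le\mathbb E\operatorname{tr}\mathbf W^{2m}=\sum_i\mathbb E\|\mathbf W^m\mathbf b_i\|^2\le n\|\mathbf T\|^{2m}.$$

*Bounding its norm.* Call a step $[i,F]\to[j,F\cup\{ij\}]$ of $\mathbf T$ *fresh* if $j$ lies in no pair of $F$. Let $\mathbf L$ be the $0/1$ matrix of fresh steps, with sources indexing columns and targets indexing rows. Each column has at most $n$ ones. Each row has at most one: after a fresh step, $ij$ is the only pair containing $j$, so the target determines the source. The columns are thus orthogonal, and $\|\mathbf L\|\le\sqrt n$.

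The symmetric matrix $\mathbf R=\mathbf T-\sigma(\mathbf L+\mathbf L^\top)$ is obtained from $\mathbf T$ by deleting the fresh steps and their reversals. In column $[i,F]$, at most $2m$ terms of the first sum in (6) survive, because $j$ must lie in a pair of $F$. The second sum has at most $m$ terms. Every column of $\mathbf R$ therefore has absolute sum at most $2m\sigma+m\le2m$, and by symmetry $\|\mathbf R\|\le2m$. Hence $\|\mathbf T\|\le2\sigma\sqrt n+2m$, which proves (5). ∎

### 3.2 $G(n,p)$ Graphs

The next statement contains Theorem 19 of Jethava et al. (2013).

**Theorem 5** *Fix $\delta>0$ and assume (2). Let $G=G(n,p)$, and define $\mathbf K$ by (1) with $\rho=2(1+\delta)\sqrt{npq}$. For all large $n$, with probability at least $1-1/n$, the matrix $\mathbf K$ is positive semidefinite and*

$$\omega(\mathbf K)\le2(1+\delta)\sqrt{\frac{nq}{p}}\le4(1+\delta)^2\,\vartheta(G).$$

**Proof** Put $\mathbf W=\mathbf A-p(\mathbf J-\mathbf I)$. The complement of $G$ has adjacency matrix $\bar{\mathbf A}=q(\mathbf J-\mathbf I)-\mathbf W$. By Lemma 4, with probability at least $1-1/n$ we have $\|\mathbf W\|\le\rho-1$. In that case

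$$\rho\mathbf I+\mathbf A-p\mathbf J=(\rho-p)\mathbf I+\mathbf W\succeq0,\qquad \rho\mathbf I+\bar{\mathbf A}-q\mathbf J=(\rho-q)\mathbf I-\mathbf W\succeq0.$$

Lemma 2 with $H=G$ gives $\mathbf K\succeq0$ and $\omega(\mathbf K)\le\rho/p$. With $H=\bar G$ it gives $\vartheta(G)\ge nq/\rho$. The ratio of these two bounds is $\rho^2/(npq)=4(1+\delta)^2$. ∎

**Remark 6** The bound on $\omega(\mathbf K)$ is asymptotically exact. On the same event, the best multiple of $\mathbf e$ in (1) gives

$$\omega(\mathbf K)\ge\frac{n^2}{\mathbf e^\top\mathbf K\mathbf e}\ge\frac{n^2}{pn^2/\rho+2n}=(1-o(1))\frac\rho p.$$

Potechin and Xu (2026) show that $\vartheta(G(n,1/2))=(1+o(1))\sqrt n$ with high probability. At $p=1/2$ the ratio $\omega(\mathbf K)/\vartheta(G)$ therefore tends to $2(1+\delta)$ in probability, so the constant factor in Theorem 5 cannot be replaced by $1+o(1)$.

### 3.3 Planted Cliques

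Let $\bar G(n,1-p,k)$ be the graph obtained from $G(n,p)$ by deleting all edges inside $[k]$. Its complement is $G(n,1-p)$ with a planted $k$-clique. The following contains Theorem 23 of Jethava et al. (2013), where $t$ is a sufficiently large constant and the bound has an additional $o(1)$ term.

**Theorem 7** *Fix $\delta>0$ and assume (2). Let $G=\bar G(n,1-p,k)$ with $1\le k\le n$, and write $k=2t\sqrt{nq/p}$. Define $\mathbf K$ by (1) with $\rho=(1+\delta)(2\sqrt{npq}+kp)$. For all large $n$, with probability at least $1-1/n$, the matrix $\mathbf K$ is positive semidefinite and*

$$\omega(\mathbf K)\le\Big(1+\frac{1+\delta}{t}+\delta\Big)\vartheta(G).$$

**Proof** We have $\mathbb E\mathbf A=p(\mathbf J-\mathbf D)$, where $\mathbf D$ is block diagonal with a $k\times k$ all-ones block followed by an identity block. In particular $\|\mathbf D\|=k$. Apply Lemma 4 to $\mathbf W=\mathbf A-\mathbb E\mathbf A$, taking for $P$ the pairs not contained in $[k]$. With probability at least $1-1/n$,

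$$\rho\mathbf I+\mathbf A-p\mathbf J=\rho\mathbf I-p\mathbf D+\mathbf W\succeq(\rho-kp-\|\mathbf W\|)\,\mathbf I\succeq0.$$

Lemma 2 gives $\mathbf K\succeq0$ and $\omega(\mathbf K)\le\rho/p=(1+\delta)(1+1/t)\,k$.

Finally, $k\le\vartheta(G)$. Indeed, in an optimal labelling the vectors $\mathbf u_1,\dots,\mathbf u_k$ are orthonormal, so $1\ge\sum_{i\le k}(\mathbf c^\top\mathbf u_i)^2\ge k/\vartheta(G)$. ∎

**Remark 8** Both theorems hold under the weaker assumption $npq/\log n\to\infty$. The second sum in (6) defines a block diagonal matrix, whose block for $F$ is $q-p$ times the adjacency matrix of $F$. Each block has Frobenius norm at most $\sqrt{2m}$. Treating this part separately gives $\|\mathbf R\|\le2m\sigma+\sqrt{2m}$, which is still $o(\sigma\sqrt n)$ for $m=O(\log n)$. The proofs use (2) nowhere else.

## 4. Conclusion

In both random graph models, the SVM−ϑ property comes from the inequality $\rho\mathbf I+\mathbf A\succeq p\mathbf J$ together with an elementary lower bound on ϑ. Randomness enters only through Lemma 4. In particular, the conclusion of Theorem 5 holds for every graph, random or not, with $\|\mathbf A-p(\mathbf J-\mathbf I)\|\le\rho-1$.
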